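# An 8/7 Lower Bound for Random MAX-3SAT with Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assuming the randomized Exponential Time Hypothesis, we prove that for every fixed γ > 0 no polynomial time algorithm approximates MAX-3SAT within a constant below 8/7 on all distributions in which every $n^{1-\gamma}$ clauses are independent and uniformly random. Under 17n-wise independence the known factor 1.0957 remains valid.

## 1 Introduction

Håstad [H01] proved that approximating MAX-3SAT within any constant below 8/7 is NP-hard. Random formulas escape this bound: Fernandez de la Vega and Karpinski [FK07] obtained the ratio 1.0957 at every fixed clause density, and Interian [I04] lowered the constant further.

We ask how much randomness such a result needs. Suppose that any t clauses are exactly independent and uniform, a model whose satisfiability thresholds were studied in [CGJ24]. It is easy to see that the ratio 1.0957 survives for t = 17n. We prove that for $t=n^{1-\gamma}$ the whole of Håstad's bound returns, unless 3SAT has subexponential randomized algorithms.

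Hardness of this kind is expected from *average-case* conjectures on random formulas and planted parities [F02, A03]. Our assumption concerns only the *worst case*. The closest worst-case results that we know are Khot's quasi-random PCP [K06] and the optimal hardness on universal factor graphs [ABH21]. They control particular features of the instance. Our hard distributions agree with the random model in the expectation of every polynomial of degree $n^{1-\gamma}$ in the clause indicators. We know of no earlier worst-case hardness for such distributions. Agreement of low moments does not by itself imply hardness, cf. [BHJK25]. We obtain no lower bound for the fully independent model.

## 2 Approximation Algorithms on t-wise Independent Instances

A formula F on n variables is a sequence of $m=\lceil\rho n\rceil$ clauses, each an ordered triple of literals. In the *standard model* all literals are independent and uniform. A distribution is *t-wise independent* if the clauses in any set of at most t positions have the same joint law as in the standard model.

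Let $m_x(F)$ be the number of clauses satisfied by the assignment x, and let $m(F)=\max_x m_x(F)$. A randomized algorithm has *ratio α under t-wise independence* if, for every fixed ρ, all large n and every t(n)-wise independent distribution, its output x satisfies
$$\Pr\big(m(F)\le\alpha\, m_x(F)\big)\ge 3/4 .$$

The *randomized Exponential Time Hypothesis* (rETH) implies, by sparsification [IPZ01], that no bounded error algorithm decides 3SAT formulas with N clauses in time $2^{o(N)}$. Distances between distributions are in total variation, and log is to base 2.

## 3 Main Result

**Theorem.** *(i) The algorithm of [FK07] has ratio 1.0957 under 17n-wise independence.*

*(ii) Assume rETH, and fix 0 < γ < 1 and α < 8/7. No algorithm running in polynomial time, or even in time $n^{(\log n)^{1-\gamma}}$, has ratio α under $n^{1-\gamma}$-wise independence.*

The next section proves (i) and constructs the reduction behind (ii). Sections 5 and 6 complete its analysis.

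## 4 A Reduction to t-wise Independent Formulas

### 4.1 The Case of "High" Values of t

Let t = 17n. For ρ ≤ 17 we are in the standard model, where [FK07] applies. For ρ > 17 their algorithm outputs a random assignment. By Chebyshev's inequality it satisfies (7/8 − o(1))m clauses with probability 1 − o(1).

The clauses in 17n randomly chosen positions form a standard formula. The relative entropy of Bernoulli(0.958) from Bernoulli(7/8) exceeds 0.041 nats, and 17 · 0.041 > ln 2. Hence, with probability 1 − o(1), no assignment satisfies a fraction 0.958 of these clauses. But if m(F) > 0.9585m, an optimal assignment of F does so with probability 1 − o(1) over the positions. So m(F) ≤ 0.9585m with probability 1 − o(1). As 0.9585/0.875 < 1.0957, part (i) follows.

### 4.2 The Case of "Small" Values of t

We may assume γ < 1/2. The following statement is unconditional.

**Proposition 1.** *Fix 0 < γ < 1/2, ε > 0 and ρ ≥ 1/ε². There is a randomized algorithm which, given a 3SAT formula φ with N clauses, outputs in time poly(n) a formula F with $n=2^{N^{1/2+o(1)}}$ variables and $m=\lceil\rho n\rceil$ clauses such that:*

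*(a) the law of F is within o(1) of an $n^{1-\gamma}$-wise independent distribution;*

*(b) if φ is satisfiable, then m(F) ≥ (1 − ε)m with probability 1 − o(1);*

*(c) otherwise m(F) ≤ (7/8 + ε)m with probability 1 − o(1).*

To deduce (ii), choose ε with (1 − ε)/α > 7/8 + ε. Run the supposed algorithm on F, and accept if it satisfies more than (7/8 + ε)m clauses. A satisfiable φ is accepted with probability at least 3/4 − o(1), and any other with probability o(1). The time is $2^{N^{1-\gamma/2+o(1)}}$, which contradicts rETH.

We start from a system Φ of equations $x_i+x_j+x_k=\beta$ over $\mathbb F_2$. Its *bias* is the maximum, over assignments, of the satisfied fraction minus the unsatisfied fraction. Moshkovitz and Raz [MR10] map φ in polynomial time to a system Φ of size $N_1=N^{1+o(1)}$, whose bias is 1 − o(1) if φ is satisfiable and o(1) otherwise.

We first replace Φ by a weighted system Ψ with a very small second eigenvalue. We describe Ψ by a random equation, with variables $u_0,u_1,u_2$ and right side β, and we put
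$$\operatorname{bias}(\Psi)=\max_{|f|\le1}\ \mathbb E\,(-1)^\beta f(u_0)f(u_1)f(u_2).$$

**Proposition 2.** *Let $q=2^s$ with s even, let $s\binom d2\ge N_1$, and put $K=q^{10d}$. In time poly(K, N₁) one can compute Ψ such that:*

*(a) all $u_i$ have the same law μ, whose atoms have mass at least 1/K;*

*(b) $|\mathbb E\,h(u_i)h'(u_j)|\le\|h\|\,\|h'\|/q$ for i ≠ j and all $h,h'\in L^2(\mu)$ of mean zero;*

*(c) bias(Ψ) ≤ bias(Φ) + o(1) as q → ∞, uniformly in Φ and d, and some ±1-valued f attains the value bias(Φ).*

The construction combines a linearity test [BLR93] with interpolation along random lines [BF90]. For related tests on matrices and subspaces see [KMS17, BKS19].

Let $V=\mathbb F_q^d$ and $\chi(\tau)=(-1)^{\operatorname{Tr}\tau}$. Let $\mathcal A$ be the space of symmetric d × d matrices over $\mathbb F_q$ with zero diagonal. Put $a\wedge b=ab^T+ba^T$. For tuples $a,b\in V^j$ write $a\wedge b=\sum_l a_l\wedge b_l$ and $a\cdot b=\sum_l a_l\cdot b_l$. The characters of $\mathcal A$ are
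$$\chi_M(u)=\chi\Big(\sum_{k<l}M_{kl}u_{kl}\Big),\qquad M\in\mathcal A,$$
and $\chi_M(a\wedge b)=\chi(a\cdot Mb)$. Let $\mu_r$ be the law of $a\wedge b$ for independent uniform $a,b\in V^r$, and let $\mu=\mu_5$.

Represent the variables of Φ by distinct matrices $(\theta e_k)\wedge e_l$, where k < l and θ belongs to a fixed $\mathbb F_2$-basis of $\mathbb F_q$. These matrices are independent over $\mathbb F_2$. So every ±1 assignment of Φ is the restriction of some $\chi_M$. Let $\omega\in\mathbb F_q$ have order 3. An equation of Ψ is generated as follows.

1. Choose an equation of Φ, with right side β and variables $p_l\wedge p'_l$, l = 1, 2, 3. This defines $p,p'\in V^3$.
2. Choose $v,v'\in V^3$ uniformly, and put $z_i=\omega^i\,(v+\omega^ip)\wedge(v'+\omega^ip')$ for i = 0, 1, 2.
3. Choose $b,a^0,a^1,a^2\in V^2$ uniformly subject to $a^0+a^1+a^2=0$, and put $u_i=z_i+a^i\wedge b$.

Each $z_i$ has law $\mu_3$, which gives (a). Since $\sum_i\omega^i=\sum_i\omega^{2i}=0$ and $\sum_i\omega^{3i}=1$, we have
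$$u_0+u_1+u_2=z_0+z_1+z_2=p\wedge p'.\tag1$$
Thus a suitable $f=\chi_M$ attains bias(Φ).

**Lemma 1.** *Let 1 ≤ j ≤ r, $z\sim\mu_{r-j}$, and let $a,b\in V^j$ be uniform. For every real function h on $\mathcal A$,*
$$\mathbb E_{z,b}\big(\mathbb E_a h(z+a\wedge b)-\mathbb E_{\mu_r}h\big)^2\le \mathbb E_{\mu_r}h^2/q .$$

**Proof.** The measure $\mu_r$ is the law of $AJA^T$, where A is a uniform d × 2r matrix and J is the standard symplectic matrix. The function $A\mapsto h(AJA^T)$ is invariant under right multiplication by the symplectic group. Hence so are its Fourier coefficients, which are indexed by d × 2r matrices Z.

Averaging over a includes averaging over the first column of A, and this keeps only coefficients with $Ze_1=0$. The group is transitive on nonzero vectors. So at most a fraction 1/q of each nonzero orbit is kept, and Parseval's identity finishes the proof. □

Given all choices except the $a^i$, any two of the $u_i$ are independent. Lemma 1 and the Cauchy–Schwarz inequality therefore give (b).

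### 4.3 The Bias Increases by at Most o(1)

Fix $f:\mathcal A\to[-1,1]$ and δ > 0. Put $\hat f(M)=\mathbb E_\mu f\chi_M$ and $\mathcal L=\{M:|\hat f(M)|\ge\delta\}$. For M ≠ 0 we have $\mathbb E_\mu\chi_M=\Pr_{b\in V}(Mb=0)^5\le1/q$. So the Gram matrix of any k characters has norm at most 1 + k/q. For large q it follows that
$$|\mathcal L|\le2/\delta^2,\qquad \sum_{M\in\mathcal L}\hat f(M)^2\le1+o(1).\tag2$$

For j ≤ 3 and $b,y\in V^j$ define
$$f_{z,b}(y)=\mathbb E_a\,f(z+a\wedge b)\chi(a\cdot y),\qquad w(b,y)=\mathbb E_{z\sim\mu_{5-j}}f_{z,b}(y)^2 .$$
We have $\sum_yf_{z,b}(y)^2\le1$. Both quantities are unchanged by a *change of basis*, meaning that the same invertible j × j matrix is applied to the tuples b and y.

We need three estimates. Lemma 1 applied to $f\chi_M$ gives, for each $M\in\mathcal A$,
$$\mathbb E_{z,b}\big(f_{z,b}(Mb)-\chi_M(z)\hat f(M)\big)^2\le1/q.\tag3$$
Next let $b'$ consist of the first k < j entries of b. Then
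$$\mathbb E_{z,b}\sum_{y'\in V^k}\Big(\sum_{y\text{ extends }y'}f_{z,b}(y)^2-w(b',y')\Big)^2\le1/q.\tag4$$
Indeed, put $h_{y'}(z')=f_{z',b'}(y')^2$. By Parseval's identity the inner sum is the average of $h_{y'}(z+\sum_{l>k}a_l\wedge b_l)$ over the $a_l$. Apply Lemma 1 and use $\sum_{y'}h_{y'}^2\le1$. By convexity, (4) also holds with w(b, y) in place of $f_{z,b}(y)^2$. Finally,
$$\mathbb E_b\sum_{y\ne y',\ y_1=y'_1}w(b,y)w(b,y')\le1/q.\tag5$$
To see this, change basis so that the first entry becomes a random nontrivial linear combination of the entries. Distinct y and y′ agree in that combination with probability at most 1/q.

The next proof conditions on one value, as in the analysis of direct product tests [IKW12].

**Lemma 2.** *For all but a fraction o(1) of $b_1\in V$, every $y_1$ with $w(b_1,y_1)\ge2\delta^2$ equals $Mb_1$ for some $M\in\mathcal L$.*

**Proof.** Let $\eta=q^{-1/4}$. Call a pair or triple b *good* if the sum in (5), and the sums in the w-version of (4) for all k, are at most η². A random b is good with probability 1 − o(1). A good b has two properties:

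- $w(b',y')\ge w(b,y)-\eta$ whenever y extends y′.
- Each $y_1$ has an extension y with $w(b,y)\ge w(b_1,y_1)-2\eta$, and its other extensions have total weight at most η.

For the second property, note that if the extensions other than the heaviest have total weight x, then the sum in (5) is at least x².

Fix $b_1$ such that $(b_1,b_2)$, $(b_2,b_1)$ and $(b_1,b_2,b_3)$ are good with probability 1 − o(1). This excludes a fraction o(1) of V. Fix $y_1$ as in the statement, and let Γ(b) maximize $w((b_1,b),(y_1,\cdot))$.

Choose $b_2,b_3$ at random, and let $(y_1,y_2,y_3)$ be the heaviest extension of $y_1$. Fix scalars $\tau_1,\tau_2,\tau_3$ with $(\tau_2,\tau_3)\ne0$. There is a change of basis which keeps $b_1$ and makes $\sum\tau_lb_l$ the second entry, and it preserves the conditional law of the triple. The two properties then give $\Gamma(\sum\tau_lb_l)=\sum\tau_ly_l$ with probability 1 − o(1). This applies in particular to $b_2$ and $b_3$ themselves. So with probability 1 − o(1), uniformly in τ,
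$$\Gamma(\tau_1b_1+\tau_2b_2+\tau_3b_3)=\tau_1y_1+\tau_2\Gamma(b_2)+\tau_3\Gamma(b_3).$$

By [BLR93], a map between finite abelian groups which is additive on a fraction 1 − o(1) of pairs agrees with an additive map on a fraction 1 − o(1) of points. The choice τ = (0,1,1) gives such a map M. The choice $(0,\tau_2,0)$ gives $M(\tau_2b)=\tau_2M(b)$ for most b, and hence for all b by additivity. So M is a matrix over $\mathbb F_q$. The choice (1,1,0) gives $Mb_1=y_1$.

Using the pairs $(b,b_1)$, we get $w(b,Mb)\ge2\delta^2-3\eta$ for a fraction 1 − o(1) of b. Now w(b, y) > 0 forces b · y = 0, because replacing a by a + τb does not change a ∧ b. Thus the quadratic form b · Mb vanishes on more than a fraction 2/q of V. It is therefore the zero polynomial, which means that $M\in\mathcal A$. By (3),
$$\hat f(M)^2=\mathbb E_bw(b,Mb)+o(1)\ge2\delta^2-o(1),$$
so $M\in\mathcal L$. □

Now let j = 2, and consider any y with $|f_{z,b}(y)|\ge2\delta$. Outside a set of (z, b) of probability o(1), inequality (4), change of basis and Lemma 2 show that every such y satisfies
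$$y_1=Mb_1,\qquad y_2=M'b_2,\qquad y_1+y_2=M''(b_1+b_2)$$
for some $M,M',M''\in\mathcal L$. Unless the three matrices coincide, b satisfies one of at most $|\mathcal L|^3$ nontrivial linear conditions. So with probability 1 − o(1) every such y equals Mb for some $M\in\mathcal L$, and the pairs Mb, $M\in\mathcal L$, are distinct.

The Fourier expansion of the linearity test reads
$$\mathbb E(-1)^\beta f(u_0)f(u_1)f(u_2)=\mathbb E(-1)^\beta\sum_y f_{z_0,b}(y)f_{z_1,b}(y)f_{z_2,b}(y).$$
The terms with $y\notin\mathcal Lb$ contribute at most 2δ + o(1), by Cauchy–Schwarz. By (1) and (3), the others contribute
$$\sum_{M\in\mathcal L}\hat f(M)^3\,\mathbb E(-1)^\beta\chi_M(p\wedge p')+o(1).$$
Each expectation here has absolute value at most bias(Φ), since complementing an assignment reverses all equations. By (2), the total is at most bias(Φ) + 2δ + o(1). As δ is arbitrary, Proposition 2 follows. □

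### 4.4 The Random Formula

Take an even $s\sim(\log N)^4$ and the least permitted d. Put
$$n=K^s,\quad L=\Big\lceil\frac{\log n}{\sqrt s}\Big\rceil,\quad t=\lceil n^{1-\gamma}\rceil,\quad T=t\lceil\log n\rceil^2,\quad T'=T\lceil\log n\rceil^2 .$$
Then $\log n=N^{1/2+o(1)}$, and
$$K=n^{o(1)},\qquad(\log n)^L=n^{o(1)},\qquad n^{1/L}=q^{o(1)},\qquad\log n=q^{o(1)}.\tag6$$

As in [T01], we replace each variable of Ψ by many copies and sample constraints among the copies. Plain sampling would betray Ψ through its short cycles. We therefore take the short cycles from a truly random formula.

**Skeletons.** A *skeleton* is a sequence of triples from $[n]^3$, that is, a formula without signs. We write U for the uniform law. Sets of triples always include their positions. Their *incidence graph* joins each triple to its three variables, with multiplicity. A cycle is *short* if it passes through fewer than L triples.

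A set D of at most $(\log n)^L$ triples is *admissible* if each of them lies on a short cycle of D. Given D, let R be its set of variables, and let C denote the sequence in the other m′ = m − |D| positions.

For $H\subseteq C$, let r(H) be the cycle rank (edges minus nodes plus components) of its incidence graph after R is merged into one node. Call H *dense* if r(H) > |H|/L. An *obstacle* is an inclusion-minimal dense set with at most T triples. Let G be the event that C contains no obstacle.

**Labels.** A *labelling* σ maps [n] to the support of μ. Write its empirical distribution as (1 + h)μ, and put $X=n\,\mathbb E_\mu h^2$. Call σ *balanced* if X ≤ T′. Let W be the density of $(u_0,u_1,u_2)$ with respect to $\mu^3$. Then $W\le K^2$, and averaging W over any two arguments gives 1.

**The experiment.** The formula F is generated as follows.

1. Draw a uniform skeleton and keep the set D of triples on its short cycles. Condition on D being admissible.
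2. Draw (σ, C) with probability proportional to
$$\mu^n(\sigma)\,1[\sigma\text{ balanced}]\ 1_G(C)\prod_{c\in C}W(\sigma(c)).\tag7$$
3. Give the triples of D uniform signs. Choose $y\in\mathbb F_2^n$ uniformly. Independently for each $c=(i,j,k)\in C$, draw $\beta_c$ from the law of β given $(u_0,u_1,u_2)=\sigma(c)$. Then choose its three negation bits uniformly, subject to their sum being $1+\beta_c+y_i+y_j+y_k$.

Section 6 shows that (7) has positive total mass and can be sampled efficiently within distance o(1).

We record two estimates. For balanced σ we have $|h|\le\sqrt{KX/n}\le n^{-\gamma/5}$. For a uniform triple c,
$$\zeta:=\mathbb E_cW(\sigma(c))-1=\sum_{i<j}\mathbb E\,h(u_i)h(u_j)+\mathbb E\,h(u_0)h(u_1)h(u_2).\tag8$$
In absolute value, the first term is at most 3X/(qn) by Proposition 2(b), and the second is at most $\|h\|_\infty X/n$. Thus $m|\zeta|=O(X/q)=o(T)$. Also, under $\mu^n$,
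$$\Pr(X\ge x)\le e^{-x/4}\qquad(n^{0.1}\le x\le T').\tag9$$
Indeed, there are $\exp(n^{o(1)})$ empirical distributions. Each has probability at most $e^{-nI}$, where I is its relative entropy from μ. Shrinking h until X = x can only decrease I, and Taylor's formula then gives I ≥ x/(3n).

## 5 Proof of Independence

We prove that the experiment satisfies Proposition 1(a). We compare (7) with a truncation of its likelihood ratio, an idea familiar from pseudo-calibration [BHK+16].

### 5.1 Obstacles Are Rare

Call H *connected* if it is connected through variables outside R. For such H put k(H) = 2|H| + 1 − v(H), where v(H) counts its variables outside R. Then r(H) = k(H) − 1 if H meets R, and r(H) = k(H) otherwise. Call a connected H *heavy* if $|H|\le\min(2k(H)L,\ n^{1-\gamma/2})$.

A law on triples is *tame* if its density with respect to U is $O(K^2)$ and its three marginals have density O(1). For balanced σ, the law $\nu_\sigma$ with density W(σ(c))/(1 + ζ) is tame.

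**Lemma 3.** *Draw at most m triples independently from a tame law, and let R be a fixed set of at most $n^{o(1)}$ variables. For constant θ ≥ 1 and $k_0\in\{1,2\}$,*
$$\mathbb E\sum_{H\text{ heavy},\ k(H)\ge k_0}\theta^{|H|}\le n^{1-k_0+o(1)}.$$

**Proof.** Let |H| = j and k(H) = k. Explore H along a spanning tree, attaching each triple after the first through a variable outside R. Of the 3j entries, j − 1 are attachments and v(H) are first occurrences of variables outside R. Each of the other k entries lies in R or repeats an earlier entry.

There are $O(1)^j(3j+|R|)^k$ such patterns, and at most $m^j$ choices of positions. By tameness, a pattern occurs with probability at most $O(1)^jn^{1-j}(K^2/n)^k$. The expectation is therefore at most
$$\sum_{k\ge k_0}\ \sum_{j\le\min(2kL,\,n^{1-\gamma/2})}n\,O(1)^j\Big(\frac{(3j+|R|)K^2}{n}\Big)^k .$$
By (6), the inner sum is at most $n^{1-k+o(1)}$ for k ≤ 12/γ, and at most $n^{1-\gamma k/4}$ for larger k. □

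The function r is additive over connected parts, so obstacles are connected. Cycle rank is supermodular, and hence so is r(S) − |S|/L. By minimality, adding an obstacle to S cannot decrease this quantity. Every nonempty union of obstacles is therefore dense.

If such a union has at most 2T′ triples, its connected parts are heavy. Disjoint sets of positions are independent, so Lemma 3 gives, for every tame law,
$$\mathbb E\sum_{S\text{ a union of obstacles},\ |S|\le2T'}\theta^{|S|}\le\exp(n^{o(1)}).\tag{10}$$

**Lemma 4.** *Let $\mathcal G_D$ be the set of skeletons made of an admissible D and a sequence C satisfying G. These sets are disjoint, and their union has probability 1 − o(1) under U.*

**Proof.** If a short cycle used a triple of C, its triples in C would form a dense set. So on $\mathcal G_D$ the triples on short cycles are exactly those of D. This gives disjointness.

In a uniform skeleton the expected number of triples on short cycles is $O(1)^L$. So they form an admissible D with probability 1 − o(1). Suppose that the rest contains an obstacle H. Then k(H) ≥ 2, since otherwise H would avoid R and contain a short cycle.

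At most k(H) entries of H lie in R. For each of them, add the triples of a short cycle, chosen so that one of these triples contains the variable. The added set D′ has at most 2|D′| variables, because each of its components contains a cycle. Computing k(H ∪ D′) with R empty, we therefore get a value at least k(H). Also $|H\cup D'|\le\min(2k(H)L,\ 4TL)$. So H ∪ D′ is heavy with k ≥ 2, and Lemma 3 shows that this has probability o(1). □

### 5.2 The Truncated Density Is Almost Constant

Write $\xi_c=W(\sigma(c))-1$. With expectations over $\sigma\sim\mu^n$, define
$$p(C)=\mathbb E\,1[\sigma\text{ balanced}]\prod_{c\in C}(1+\xi_c),\qquad\psi(H)=\mathbb E\prod_{c\in H}\xi_c,\qquad g(C)=\sum_{H\subseteq C,\ |H|\le T}\psi(H).$$

**Lemma 5.** *Uniformly on G, g(C) = 1 + o(1).*

**Proof.** The empty set contributes 1. Let |H| = j, where 1 ≤ j ≤ T. Here we use the ordinary incidence graph. Merging nodes cannot decrease the cycle rank, so the ordinary rank $r_0$ of H is at most j/L, and C has no short cycle.

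If some triple has two variables which occur nowhere else in H, then ψ(H) = 0. Otherwise delete the variables of degree one. The remaining graph has minimum degree at least two. Hence $r_0\ge1$ and j ≥ L, and the nodes of degree at least three have total degree at most $6r_0$.

Mark the variables of degree at least three, the variables of triples of degree three, and one variable in each component which is a cycle. The triples of degree two then form $O(r_0)$ chains between marked variables.

Averaging a triple of degree two over its deleted variable gives the kernel of an operator on $L^2(\mu)$. Its norm is at most 1/q, by Proposition 2(b). A kernel is bounded pointwise by K times its operator norm. So a chain of ℓ triples, averaged over its unmarked variables, is bounded by $Kq^{-\ell}$. Each of the at most $2r_0$ other triples contributes a factor at most $K^2$. Therefore
$$|\psi(H)|\le K^{O(r_0)}q^{-(j-2r_0)}\le n^{O(j/L)}q^{-j}.$$

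To count these H, cut the chains into O(j/L) paths of at most L/3 triples. As C has no short cycle, each path is determined by its end variables. These ends and the triples of degree three determine H, so there are $n^{O(j/L)}$ possibilities. By (6), $|g(C)-1|\le\sum_{j\ge L}q^{-(1-o(1))j}=o(1)$. □

**Lemma 6.** *Fix an admissible D. For every event $\mathcal E$ depending on at most t triples of C,*
$$\big|\mathbb E_U\,1_{\mathcal E}1_G\,(p-g)\big|\le e^{-T/3}.$$

**Proof.** We first approximate $1_G$. For a set S of positions put
$$a(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,1[S'\text{ contains no obstacle}].$$
Then $1_G=\sum_Sa(S)$ and $|a(S)|\le2^{|S|}$. Moreover a(S) = 0 unless S is a union of obstacles, since a triple lying in no obstacle of S pairs off the terms.

Let $Q=\sum_{|S|\le T'}a(S)$. If the obstacles cover at most T′ triples, then $Q=1_G$. Otherwise $1_G=0$, and every union of obstacles of size at most T′ extends to one of size in (T′, 2T′]. Thus $|1_G-Q|\le\sum3^{|S|}$, where the sum is over unions of size in this interval. Taking θ = 3e in (10), we get for every tame law
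$$\mathbb E|1_G-Q|\le e^{-T'+o(T')}.\tag{11}$$

Fix a balanced σ. Let $\Pi(z)=\prod_c(1+z\xi_c)$, and let $\Pi_T$ be the sum of its coefficients of degree at most T. We have $|\Pi_T|\le n^{O(T)}=e^{o(T')}$. Also Π(1) is $(1+\zeta)^{m'}=e^{o(T)}$ times the density of $\nu_\sigma^{m'}$. Applying (11) to U and to $\nu_\sigma$, we see that replacing $1_G$ by Q in
$$\mathbb E_U\,1_{\mathcal E}1_G\,(\Pi(1)-\Pi_T)\tag{12}$$
costs at most $e^{-T'/2}$.

Consider the polynomial $A(z)=\mathbb E_U1_{\mathcal E}Q\,\Pi(z)$ on the circle |z| = 2. There $|1+z\xi_c|\le3+2W(\sigma(c))$. This bound has mean at most 6 and is proportional to a tame density. In the term belonging to S, each position outside S on which $\mathcal E$ does not depend integrates to 1 + zζ. So (10), with θ = 12, yields
$$|A(z)|\le6^t\,e^{2m|\zeta|}\exp(n^{o(1)})=e^{o(T)}.$$
By Cauchy's estimate, the coefficients of A of degree above T have total absolute value at most $2^{-T}e^{o(T)}$. Hence (12) has absolute value at most $e^{-T/2}$.

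Finally, average over σ. By (9), unbalanced labellings contribute at most $e^{-T'/4+o(T')}$ to g. □

### 5.3 Exact Independence

Extend p and g to all skeletons, giving them the values p(C) and g(C) on $\mathcal G_D$ and the value 0 elsewhere. There are $\exp(n^{o(1)})$ admissible sets D.

Given D, the measure pU is proportional to the law of the skeleton in the experiment. By Lemmas 5 and 6, it gives $\mathcal G_D$ the mass $(1+o(1))U(\mathcal G_D)\pm e^{-T/3}$. By Lemma 4, pU is therefore within o(1) of the law of that skeleton.

The last correction follows [AGM03]. Let κ be the orthogonal projection of p − g onto the span of the functions of at most t triples. This span has an orthonormal basis of $n^{O(t)}$ characters of $(\mathbb Z_n^3)^m$. Summing Lemma 6 over D bounds each coefficient of κ by $n^{3t}e^{-T/4}$. So κ = o(1) pointwise.

By Lemma 5 we can choose η = o(1) with g + κ ≤ 1 + η everywhere. Then
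$$\frac{p}{1+\eta}+\frac{1+\eta-g-\kappa}{1+\eta}$$
is a sum of two nonnegative functions, and its projection is the constant 1. It is thus the density of an exactly t-wise independent skeleton. The first summand has mass 1 − o(1).

On the first summand draw the signs as in the experiment, conditionally on the skeleton. On the second draw them uniformly. On G, the forms $y_i+y_j+y_k$ of any t triples of C are linearly independent. Indeed, a dependence among a nonempty set H of triples leaves it at most 3|H|/2 variables, whence r(H) ≥ |H|/2 and H is dense. So the signs of any t clauses are uniform given the skeleton. This proves Proposition 1(a) for the experiment.

## 6 Proof of Efficiency and of the Gap

Fix an admissible D. We write $\nu_\sigma$ also for the product law of m′ triples. Given σ, the law (7) of C is $\nu_\sigma$ conditioned on G.

### 6.1 Sampling the Skeleton

In this subsection R is always merged into one node. As in [BMS09], we proceed sequentially. Draw each triple of C from $\nu_\sigma$, conditioned on closing no short cycle with the earlier triples of C, and abort if this is impossible. Call the resulting law ν′.

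**Lemma 7.** *There is $Y_0\le n^{o(1)}$ such that, uniformly over σ with $X\le n^{0.1}$, we have $\nu_\sigma(G)=(1+o(1))e^{-Y_0}$, and ν′ is within o(1) of $\nu_\sigma(\cdot\mid G)$.*

**Proof.** Call a sequence *light* if no variable occurs more than $\Delta=\lceil\log n\rceil^2$ times. Given the first i − 1 triples, call two variables *close* if they are joined by a path through at most L − 2 triples, possibly none. The next triple is forbidden exactly when two of its entries are close. Let $\pi_i$ be the $\nu_\sigma$-probability of this event.

Define $\pi_i'\le\pi_i$ in the same way, after deleting from the prefix every triple with a variable that occurs there more than Δ times. After this deletion each variable is close to at most $n^{o(1)}$ others, by (6). So $\pi_i'\le n^{-1+o(1)}$, and $Y=\sum_i\pi'_i\le n^{o(1)}$.

Changing one triple adds or removes O(Δ) undeleted triples in each prefix, and this affects $n^{o(1)}$ close pairs. So Y changes by at most $n^{-1+o(1)}$. The bounded differences inequality gives
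$$\nu_\sigma\big(|Y-\mathbb EY|>n^{-1/4}\big)\le\exp(-n^{0.4}).\tag{13}$$

Next change the label of one variable. The probabilities of triples avoiding it change by a factor $1\pm n^{-1+o(1)}$. The triples counted in $\pi'_i$ which contain it have mass at most $n^{-2+o(1)}$. Also, the two product laws can be coupled to differ in at most $n^{o(1)}$ triples on average. So $\mathbb EY$ changes by at most $n^{-1+o(1)}$.

Two labellings with $X\le n^{0.1}$ differ in $O(n^{0.55})$ places, after a permutation of the variables outside R. The intermediate labellings still have |h| = o(1). Hence $\mathbb EY=Y_0+o(1)$, with $Y_0$ independent of σ.

For C without short cycles,
$$\nu_\sigma(C)=\nu'(C)\prod_i(1-\pi_i)\le e^{-Y}\nu'(C),\tag{14}$$
and equality holds up to a factor 1 + o(1) if C is light.

Let $G'$ be the event that C is light, satisfies G, and has $|Y-\mathbb EY|\le n^{-1/4}$. While the prefix is light, each step of ν′ is dominated by $2\nu_\sigma$. We get $\nu'(G')=1-o(1)$ from three bounds:

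- Lightness fails with probability at most $n\,O(1)^\Delta/\Delta!=o(1)$.
- An obstacle without short cycles has k ≥ r ≥ 2. By Lemma 3 with θ = 2, the output is light and contains one with probability o(1).
- On light sequences $\nu'\le\exp(n^{o(1)})\nu_\sigma$, so (13) controls Y.

By (14), $\nu_\sigma=(1+o(1))e^{-Y_0}\nu'$ on G′. By (13) and (14), $\nu_\sigma(G\setminus G')=o(e^{-Y_0})$. Both assertions follow. □

### 6.2 Sampling the Labels

The marginal weight of a balanced σ is proportional to $\mu^n(\sigma)(1+\zeta)^{m'}\nu_\sigma(G)$. Since $\mathbb EX\le K$, the labellings with X ≤ 2K have total weight at least $\exp(-n^{o(1)})$. By (9), those with x ≤ X ≤ 2x, where $x\ge n^{0.1}$, have weight at most $e^{-x/4+O(x/q)}$. So in the experiment $X\le n^{0.1}$ with probability 1 − o(1).

In this range $\nu_\sigma(G)$ is constant up to a factor 1 + o(1), and $|h|\le n^{-0.45+o(1)}$. By Stirling's formula and (8), the vector of label counts has probability proportional to $e^{-B(h)+o(1)}$, where
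$$B(h)=\frac X2-m'\sum_{i<j}\mathbb E\,h(u_i)h(u_j).$$
This is an explicit quadratic form in at most K coordinates, and X/3 ≤ B ≤ X.

Draw a real count vector with sum n from the Gaussian density proportional to $e^{-B}$. Round all coordinates but one, and adjust the last to keep the sum. With probability 1 − o(1) the Gaussian vector has $X\le n^{0.1}/2$. Throughout the range $X\le2n^{0.1}$, rounding changes B by o(1). The rounded vector therefore has the required law within o(1).

Finally choose σ uniformly among the labellings with these counts. Polynomial precision suffices throughout. Together with Lemma 7, this samples the experiment within distance o(1) in time poly(n).

### 6.3 The Gap

Fix D, the vector y, and a labelling σ with $X\le n^{0.1}$. Before conditioning on G, the m′ clauses of C are independent.

Consider an assignment x and a triple c = (i, j, k). If the sum of x + y over c equals $\beta_c$, the clause has an odd number of true literals and is satisfied. Otherwise it is violated with probability 1/4.

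Let f(u) be the average of $(-1)^{x_i+y_i}$ over the variables with label u. The law of $(\sigma(c),\beta_c)$ is within o(1) of that of an equation of Ψ. Given this pair, the three variables are independent and uniform in their label classes. Hence each clause is satisfied with probability
$$\frac78+\frac18\,\mathbb E(-1)^\beta f(u_0)f(u_1)f(u_2)+o(1).$$

By Proposition 2(c), this is 1 − o(1) for some x if φ is satisfiable, and at most 7/8 + o(1) for every x otherwise. Since ρ ≥ 1/ε², Hoeffding's inequality and a union bound show that, except with probability $e^{-n/2}$, every x satisfies within 0.9εm′ of its expected number of clauses.

By Lemma 7, conditioning on G multiplies the failure probability by at most $\exp(n^{o(1)})$. The set D contains only o(m) clauses. This proves (b) and (c), and completes the proofs of Proposition 1 and the Theorem. □

## 7 Value Approximation Algorithms

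A *value approximation algorithm* with ratio α outputs a number $m^*$ with $m(F)/\alpha\le m^*\le m(F)$, with probability at least 3/4. The existence of value approximation schemes was raised in [FK07]. In the standard model, m(F)/m converges in probability at each fixed density [BGT13], so the value is asymptotically determined by ρ. Limited independence changes this.

**Corollary.** *Assume rETH and fix 0 < γ < 1. No polynomial time value approximation algorithm has a constant ratio below 8/7 under $n^{1-\gamma}$-wise independence.*

**Proof.** Proposition 1(a) holds whether or not φ is satisfiable. So we may repeat the argument of Section 4.2, accepting when $m^*>(7/8+\varepsilon)m$. □

## 8 Further Research

Under rETH, the Theorem determines the exponent of the independence needed to beat 8/7. Does the lower bound persist for t = cn with a small constant c > 0? It would also be interesting to obtain a reduction of polynomial size, so that NP ⊄ BPP could replace rETH.
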